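# The Program Cost of Quantum Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum identification, the receiver of a noisy quantum state simulates the test of whether the input was a given pure target state. The definition grants him complete knowledge of the target. We ask how much he needs when the target, or more generally a target subspace of dimension $r$, is supplied as an arbitrary quantum program. Consider any code of dimension $d$ whose environment holds $\log K$ bits of smooth max-information about a maximally entangled reference. For small constant average error and sufficiently small $r/d$, the program must have $\Omega(r^2K\log(2d/rK))$ qubits. The same order suffices when $rK/d$ is sufficiently small, with $K$ smoothed by a different constant multiple of the error. Small worst-case error is obtained by giving up $\log\log\log d+O(1)$ encoded qubits. We deduce a regularized formula, single-letter for degradable channels, for the tradeoff between rate and program size over a memoryless channel. In particular, with programs of subexponential length, the quantum identification capacity equals the quantum capacity.

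## I. Introduction

A quantum code and the channel that carries it are together described by an isometry $V:S\to B\otimes E$. The receiver, Bob, holds $B$, and $E$ is lost to the environment. Bob can approximately undo the noise precisely when $E$ is nearly uncorrelated with every reference system that might be entangled with the input.

Hayden and Winter [1] found a counterpart of this principle for environments that are merely *forgetful*, meaning that they cannot tell inputs apart without a reference. Under a regularity condition, forgetfulness is dual to *quantum identification* [2], [3]. In that task Bob has, for each pure target state $\varphi$, a test $D_\varphi$ with

$$\bigl|\operatorname{tr}\psi^BD_\varphi-|\langle\varphi|\psi\rangle|^2\bigr|\le\epsilon\quad\text{for all pure inputs }\psi .\tag{1}$$

Identification can be much cheaper than transmission. A noiseless qubit identifies two qubits [2], and in general the mutual information replaces the coherent information as the achievable rate, provided the latter is positive [1]. Hayden and Penington [4] interpolated between the two tasks with their $\alpha$-bits, and proposed identifying subspaces as well as states. Recent converse bounds can be found in [5].

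The map $\varphi\mapsto D_\varphi$ in (1) is free. Yet a classical description of an $n$-qubit target has exponential length, whereas an intact input can be compared with the target using a few copies of $\varphi$. How much does Bob have to know about the target?

To make the question precise, we give Bob a single fixed measurement. It acts on $B$ together with an $m$-qubit *program*, whose state may depend on the target in any way. Equivalently, Bob is a referee who receives one message from the sender and one from a party who knows the target, as in quantum fingerprinting [6]. We also allow the target to be a projector of rank $r$.

The answer is governed by the information that forgetfulness disregards, namely what $E$ learns in the presence of a reference $R$. Let $d=|S|$, and let $\log K$ be a one-shot version of $I(R:E)$. We show that

$$m\asymp r^2K\log\frac{2d}{rK}\qquad(rK\ll d).\tag{2}$$

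This holds for every code at small constant average error, up to the smoothing in the definition of $K$. For $r=1$, it says roughly that the program has $2^{I(R:E)}I(R\rangle B)$ qubits.

It follows that identification at any rate above the quantum capacity requires exponentially long programs, and we determine the whole tradeoff. For example, $n$ noiseless qubits and $2^{n\kappa}$ program qubits identify $n\min\{2,1+\kappa/2\}$ qubits, to leading order.

Program size has been studied for gates [7]–[9] and measurements [10]–[12] acting on an intact input. For inputs that are only partly accessible, the closest results count samples or queries. They concern distributed inner product estimation [13]–[15], Uhlmann transformations [16] and the decoding of Haar-random encodings [17]. The lower bound in (2) applies to each individual code and to every way of encoding the target.

Several of our tools are borrowed. The lower bound uses the information argument for random access codes [18] and a comparison of relative entropy with its Hessian as in [19]. It also uses a splitting into row and column parts, modeled on the noncommutative Khintchine inequality [20]. Banach space methods and the Holevo information were applied to programs in [8] and [9], respectively. Our decoder builds on the many-copy swap test [12] and on the use of swaps to apply a density matrix [21]. The channel codes are random codes of the kind used in [1], [4].

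### A. Structure of the paper

Section II states and proves the relation (2). Section III converts average error into worst-case error by passing to a subspace. Section IV derives the capacity formula. Three auxiliary lemmas are proved in the Appendix.

### B. Notation

Hilbert spaces are finite dimensional, $|A|$ is the dimension of $A$, and $\pi^A$ is its maximally mixed state. We write $\varphi=|\varphi\rangle\langle\varphi|$, indicate marginals by superscripts, and omit tensor factors of the identity. The symbol $\|\cdot\|$ denotes the vector or operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $\|\cdot\|_1$ the trace norm. Logarithms are binary except for $\ln$.

The mutual information is $I(A:B)=H(A)+H(B)-H(AB)$, and the coherent information is $I(A\rangle B)=H(B)-H(AB)$.

A *code* is an isometry $V:S\to B\otimes E$, and $d=|S|$. Its Choi vector is $|\Psi\rangle^{RBE}=V|\Phi\rangle^{RS}$, with $\Phi$ maximally entangled. A code *for a channel* $\mathcal N$ is a Stinespring isometry of $\mathcal N\circ\mathcal E$, where $\mathcal E$ is any encoding channel.

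## II. Programs and leakage

We first define the two quantities to be compared.

**Definition 1 (Programmed decoder).** An *$m$-qubit programmed decoder* for $V$ consists of a register $M$ with $m=\log|M|$, an operator $0\le D\le\mathbb 1$ on $B\otimes M$, and a state $\tau_P$ on $M$ for each target projector $P$ on $S$. Write

$$D_P=\operatorname{tr}_M D(\mathbb 1\otimes\tau_P),\qquad X_P=V^\dagger D_PV .$$

The decoder has *worst-case error $\epsilon$ at rank $r$* if $\|X_P-P\|\le\epsilon$ whenever $1\le\operatorname{rank}P\le r$. It has *average error $\epsilon$ at rank $r<d$* if $\tau_P$ is measurable in $P$ and, for Haar-random $P$ of rank $r$,

$$\mathbb E\operatorname{tr}X_P\Bigl(\frac Pr-\frac{\mathbb 1-P}{d-r}\Bigr)\ge1-\epsilon .\tag{3}$$

Worst-case error at rank one is exactly condition (1). Worst-case error $\epsilon$ gives average error $2\epsilon$. Measurability is no obstacle here: the trace in (3) is linear in $\tau_P$, so we may replace $\tau_P$ by the maximally mixed state on the maximizing eigenspace.

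**Definition 2 (Leakage).** For $0\le\eta<1$, the *leakage* $K_\eta$ of $V$ is the least $K$ for which there are a vector $|\Psi'\rangle\in RBE$ and a state $\sigma^E$ with

$$\bigl\||\Psi\rangle-|\Psi'\rangle\bigr\|^2\le\eta,\qquad\Psi'^{RE}\le K\,\pi^R\otimes\sigma^E .$$

Thus $\log K_\eta$ is a variant of the smooth max-information [22]. Taking traces shows that $K_\eta\ge(1-\sqrt\eta)^2$.

**Theorem 3 (Program size and leakage).** *Let $V$ be any code and $r\ge1$ an integer.*

*(a) Let $0<\epsilon<1/26$ and $2r\le\epsilon d$. If $V$ has an $m$-qubit programmed decoder with average error $\epsilon$ at rank $r$, then $K=K_{26\epsilon}$ satisfies $rK\le d$ and*

$$m\ge\frac{\epsilon^2}{8}\,r^2K\log\frac{2d}{rK}.$$

*(b) Let $0<\eta\le1/12$, $K\ge K_\eta$ and $rK\le\eta^2d$. Then $V$ has a programmed decoder with average error $12\eta$ at rank $r$ and*

$$m\le\frac{2}{\eta^2}\,r^2K\log\frac{d}{rK}.$$

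**Remark.** If $rK$ is a constant fraction of $d$, part (a) gives $m=\Omega(rd)$. That is already the length of a classical description of $P$ to constant accuracy.

As an example, let $S=\mathbb C^q\otimes\mathbb C^j\otimes\mathbb C^e$. The first factor reaches Bob intact, the second is measured and he learns the outcome, and the third is lost. Then $\Psi^{RE}\le je^2\,\pi^R\otimes\pi^E$. Moreover, the support of $\Psi^{RE}$ has weight $1/(je^2)$ in every state $\pi^R\otimes\sigma^E$. Hence

$$(1-\sqrt\eta)^2je^2\le K_\eta\le je^2 .$$

For fixed $\epsilon<1/26$ and $q\ge(12/\epsilon)^2re$, the least program size at average error $\epsilon$ is therefore

$$\Theta\Bigl(r^2je^2\log\frac q{re}\Bigr).$$

Apart from the logarithm, each measured qubit doubles the program and each lost qubit quadruples it.

To prove (a), we use Bob's tests as reflections that move a fixed subspace in random directions. The part of the reflection that is linear in the direction gives an approximation $\Psi'$ as in Definition 2. The next lemma bounds this linear part in terms of the program size. Its parameter $\gamma$ produces the logarithm in (2).

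**Lemma 4.** *Let $z=(z_\nu)$ be a finite family of independent variables, uniform on $\{(\pm1\pm\mathrm i)/\sqrt2\}$. Let $\tau_z$ be states on $M$, let $m=\log|M|$, and let $\gamma>1$. There are a unit vector $|\tau\rangle$ and vectors $|u_\nu\rangle,|v_\nu\rangle$ in a space $M\otimes M'$ such that every operator $Z$ on $B\otimes M$ satisfies*

$$\mathbb E\,\bar z_\nu\operatorname{tr}_MZ(\mathbb 1\otimes\tau_z)=\langle\tau|Z|u_\nu\rangle+\langle v_\nu|Z|\tau\rangle,\tag{4}$$

*and*

$$\sum_\nu\Bigl(\|u_\nu\|^2+\frac1\gamma\|v_\nu\|^2\Bigr)\le\frac{2m}{\log\gamma}.\tag{5}$$

*Proof.* Work on the support of $\tau^M=\mathbb E\tau_z$, in an eigenbasis with eigenvalues $p_y>0$. In this proof entropies are in nats. Put

$$w(p,q)=\int_0^\infty\frac{du}{(p+u)(q+u)}=\frac{\ln(q/p)}{q-p},\qquad\|Y\|_\tau^2=\sum_{y,y'}w(p_y,p_{y'})|Y_{yy'}|^2 .$$

Let $x$ be one of the independent signs that make up $z$, and put $\Delta_x=\mathbb E\,x\tau_z$. Conditioned on $x=\pm1$, the program is in the state $\tau^M\pm\Delta_x$.

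For $|s|<1$, let $\tau_s=\tau^M+s\Delta_x$ and $g(s)=-H(\tau_s)$. Since $0<\tau_s\le2\tau^M$,

$$g''(s)=\int_0^\infty\operatorname{tr}\Delta_x(\tau_s+u)^{-1}\Delta_x(\tau_s+u)^{-1}\,du\ge\tfrac12\|\Delta_x\|_\tau^2 .$$

Consequently,

$$I(x:M)=\tfrac12\int_{-1}^1(1-|s|)\,g''(s)\,ds\ge\tfrac14\|\Delta_x\|_\tau^2 .$$

Independence and the chain rule give $\sum_xI(x:M)\le I(z:M)\le m\ln2$.

If $z_\nu=(x+\mathrm ix')/\sqrt2$, then $T_\nu:=\mathbb E\,\bar z_\nu\tau_z$ equals $(\Delta_x-\mathrm i\Delta_{x'})/\sqrt2$. As $w$ is symmetric, $\|T_\nu\|_\tau^2=\frac12(\|\Delta_x\|_\tau^2+\|\Delta_{x'}\|_\tau^2)$. Therefore

$$\sum_\nu\|T_\nu\|_\tau^2\le2m\ln2 .\tag{6}$$

Write $T_\nu=L_\nu\tau^M+\tau^ML'_\nu$, where the first term contains the entries $(y,y')$ with $p_{y'}\ge\gamma p_y$ and the second contains the rest. Let $|\tau\rangle$ purify $\tau^M$, and set $|u_\nu\rangle=L_\nu|\tau\rangle$ and $\langle v_\nu|=\langle\tau|L'_\nu$. This gives (4).

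An entry of the first kind contributes $|(T_\nu)_{yy'}|^2/p_{y'}$ to $\|u_\nu\|^2$, and it has $w(p_y,p_{y'})\ge(\ln\gamma)/p_{y'}$. An entry of the second kind contributes $|(T_\nu)_{yy'}|^2/p_y$ to $\|v_\nu\|^2$, and it has

$$w(p_y,p_{y'})\ge w(p_y,\gamma p_y)\ge\frac{\ln\gamma}{\gamma p_y}.$$

So (5) follows from (6). ∎

We will use the following description of the leakage, proved as Lemma 10 in the Appendix. The bound $K_\eta\le K$ holds if and only if there are a unit vector $|\sigma\rangle^{E'E}$ and an operator $U:S\otimes E'\to B$ such that

$$\|U\|^2\le K,\qquad\|V-V'\|_2^2\le\eta d,\qquad\text{where }V'|\varphi\rangle=U|\varphi\rangle|\sigma\rangle .\tag{7}$$

*Proof of Theorem 3(a).* Put $t=d-r$, so that $t\ge d/2$ and $r\le\epsilon t$. Divide an orthonormal basis of $S$ into $r$ vectors $|i\rangle$ spanning $S_0$ and $t$ vectors $|a\rangle$ spanning $S_1$. Let $V_0$ be the restriction of $V$ to $S_0$.

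*Step 1: Tests as reflections.* Take $z=(z_{ai})$ as in Lemma 4 and define

$$G_z=t^{-1/2}\sum_{a,i}z_{ai}|a\rangle\langle i|:S_0\to S_1 .$$

Let $\tilde G_z$ be an isometry in a polar decomposition of $G_z$. Then

$$\mathbb E\|G_z-\tilde G_z\|_2^2\le\mathbb E\|G_z^\dagger G_z-\mathbb 1\|_2^2=r(r-1)/t\le\epsilon r .\tag{8}$$

Set $|i_\pm\rangle=(|i\rangle\pm\tilde G_z|i\rangle)/\sqrt2$, and let $P_z$ project onto the span of the $|i_+\rangle$. The vectors $|i_-\rangle$ lie in its kernel, so $(2P_z-\mathbb 1)|i\rangle=\tilde G_z|i\rangle$. With $Z_z=2D_{P_z}-\mathbb 1$,

$$\begin{aligned}\bigl\|Z_zV|i\rangle-V\tilde G_z|i\rangle\bigr\|^2&=2\bigl\|(D_{P_z}-\mathbb 1)V|i_+\rangle+D_{P_z}V|i_-\rangle\bigr\|^2\\&\le4\langle i_+|\mathbb 1-X_{P_z}|i_+\rangle+4\langle i_-|X_{P_z}|i_-\rangle .\end{aligned}$$

Now rotate the basis, and the whole construction with it, by a Haar-random unitary. For each $z$, the projector $P_z$ becomes Haar distributed. Given $P_z$, the vectors $|i_+\rangle$ and $|i_-\rangle$ are uniform in its range and kernel, respectively. By (3), the last expression has mean at most $4\epsilon$.

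We can therefore fix a basis in which $\mathbb E_z\|Z_zV_0-V\tilde G_z\|_2^2\le4\epsilon r$. Together with (8), this gives

$$\mathbb E_z\|Z_zV_0-VG_z\|_2^2\le9\epsilon r .\tag{9}$$

*Step 2: Linearization.* For a family $W=(W_{ai})$ of operators on $B$, define

$$\delta(W)^2=\frac1{rt}\sum_{a,i}\bigl\|W_{ai}V_0-V|a\rangle\langle i|\bigr\|_2^2 .$$

We claim that

$$\delta(W)\le5\sqrt\epsilon\quad\Longrightarrow\quad K\le\frac1r\Bigl\|\sum_{a,i}W_{ai}W_{ai}^\dagger\Bigr\| .\tag{10}$$

To see this, take $E'=\mathbb C^r\otimes B$ and

$$|\sigma\rangle=r^{-1/2}\sum_i|i\rangle\otimes V|i\rangle,\qquad U=r^{-1/2}\sum_{a,i}\langle a|\otimes\langle i|\otimes W_{ai}.$$

Then $UU^\dagger=r^{-1}\sum_{a,i}W_{ai}W_{ai}^\dagger$. The map $V'$ vanishes on $S_0$, and $V'|a\rangle=r^{-1}\sum_iW_{ai}V|i\rangle$. By convexity,

$$\|V-V'\|_2^2\le r+t\,\delta(W)^2\le26\epsilon d ,$$

so (7) proves the claim.

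From now on let $W_\nu=\sqrt t\,\mathbb E\,\bar z_\nu Z_z$, where $\nu=(a,i)$. The $z_\nu$ are orthonormal random variables, so Bessel's inequality and (9) give $\delta(W)\le3\sqrt\epsilon$.

Bessel's inequality also gives $\sum_\nu\|W_\nu^\dagger b\|^2\le t\|b\|^2$ for every $b\in B$, because the $Z_z$ are Hermitian contractions. Thus (10) yields $K\le t/r$, which proves that $rK\le d$.

*Step 3: Using the program size.* Apply Lemma 4 to the states $\tau_{P_z}$, with

$$Z=2D-\mathbb 1,\qquad\gamma=\frac{2d}{rK}\ge2 .$$

This gives $W_\nu=W'_\nu+W''_\nu$, where

$$W'_\nu=\sqrt t\,\langle\tau|Z|u_\nu\rangle,\qquad W''_\nu=\sqrt t\,\langle v_\nu|Z|\tau\rangle .$$

Put $J=2m/\log\gamma$. It remains to prove that $J\ge\epsilon^2r^2K/4$. If $\gamma J>\epsilon^2rt$, this follows from $t\ge d/2$. Assume therefore that $\gamma J\le\epsilon^2rt$.

The positive semidefinite form

$$c\longmapsto\Bigl\|\sum_\nu c_\nu|u_\nu\rangle\Bigr\|^2+\frac1\gamma\Bigl\|\sum_\nu c_\nu\langle v_\nu|\Bigr\|^2$$

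on $\mathbb C^{rt}$ has trace at most $J$. Let $\Pi$ project onto its eigenvectors with eigenvalue at most $\lambda=J/(\epsilon rt)$. Then $\operatorname{tr}(\mathbb 1-\Pi)\le\epsilon rt$ and $\gamma\lambda\le\epsilon$.

For any family $(Y_\nu)$ of kets, bras or operators, write $\hat Y_\nu=\sum_\mu\Pi_{\mu\nu}Y_\mu$. The choice of $\Pi$ ensures that

$$\sum_\nu|\hat u_\nu\rangle\langle\hat u_\nu|\le\lambda\mathbb 1,\qquad\sum_\nu|\hat v_\nu\rangle\langle\hat v_\nu|\le\gamma\lambda\mathbb 1 .$$

Since $Z^2\le\mathbb 1$, it follows that

$$\sum_\nu\hat W'_\nu(\hat W'_\nu)^\dagger\le t\lambda\mathbb 1,\qquad\sum_\nu(\hat W''_\nu)^\dagger\hat W''_\nu\le t\epsilon\mathbb 1 .\tag{11}$$

The operation $Y\mapsto\hat Y$ is an orthogonal projection on families. The family $(V|a\rangle\langle i|)$ is Hilbert–Schmidt orthonormal, so the projection moves it by squared distance $\operatorname{tr}(\mathbb 1-\Pi)$. Hence $\delta(\hat W)\le\delta(W)+\sqrt\epsilon\le4\sqrt\epsilon$.

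The second bound in (11) gives $\sum_\nu\|\hat W''_\nu V_0\|_2^2\le\epsilon rt$, so $\delta(\hat W')\le5\sqrt\epsilon$. Now (10) and the first bound in (11) give

$$K\le\frac{t\lambda}r=\frac J{\epsilon r^2},$$

which is stronger than required. ∎

*Proof of Theorem 3(b).* Take $U$, $\sigma$ and $V'$ as in (7), and put $k=\lceil r^2K/\eta^2\rceil$. Since $K\ge(1-\sqrt\eta)^2\ge1/2$, the hypotheses imply

$$r\le d/3,\qquad k\le rd,\qquad k\le2r^2K/\eta^2 .$$

The program $|\tau_P\rangle$ consists of $k$ copies of a measurably chosen purification of $P/r$ in $S\otimes\mathbb C^r$. It lies in $M=\operatorname{Sym}^k(S\otimes\mathbb C^r)$, and

$$|M|=\binom{rd+k-1}{k}\le\Bigl(\frac{2\mathrm e\,rd}k\Bigr)^k\le\Bigl(\frac d{rK}\Bigr)^k .$$

This is the stated bound on $m$.

On $S\otimes M$ define $\Omega=(r/k)\sum_{l=1}^k\mathsf F_l$, where $\mathsf F_l$ swaps $S$ with the $S$-factor of the $l$th copy. As operators on $S$, we have $\langle\tau_P|\mathsf F_l|\tau_P\rangle=P/r$ and $\langle\tau_P|\mathsf F_l\mathsf F_{l'}|\tau_P\rangle=P/r^2$ for $l\ne l'$. Therefore

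$$\langle\tau_P|\Omega^2|\tau_P\rangle\le P+\frac{r^2}k\mathbb 1,\qquad\langle\tau_P|(\Omega-P)^2|\tau_P\rangle\le\frac{r^2}k\mathbb 1 .\tag{12}$$

Let $D$ be the spectral projector of $U\Omega^2U^\dagger$, an operator on $B\otimes M$, for the eigenvalues greater than $\eta$. Then

$$\|(\mathbb 1-D)U\Omega\|\le\sqrt\eta,\qquad D\le\eta^{-1}U\Omega^2U^\dagger .\tag{13}$$

Let $|\varphi\rangle$ be a unit vector in the range of $P$, and put $y=|\varphi\rangle|\sigma\rangle|\tau_P\rangle$. By (12) and (13),

$$\begin{aligned}\bigl\|(\mathbb 1-D)V|\varphi\rangle|\tau_P\rangle\bigr\|&\le\|(V-V')|\varphi\rangle\|+\|U(P-\Omega)y\|+\|(\mathbb 1-D)U\Omega y\|\\&\le\|(V-V')|\varphi\rangle\|+\eta+\sqrt\eta .\end{aligned}$$

If $P$ is Haar random and $\varphi$ is uniform in its range, the first term has mean square at most $\eta$. Thus $\mathbb E\operatorname{tr}X_PP/r\ge1-9\eta$.

For the other kind of error, $\mathbb EP=(r/d)\mathbb 1$ together with (12) and (13) gives

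$$\mathbb E D_P\le\frac K\eta\Bigl(\frac rd+\frac{r^2}k\Bigr)\mathbb 1\le2\eta\mathbb 1 .$$

Hence $\mathbb E\operatorname{tr}X_P(\mathbb 1-P)/(d-r)\le2\eta d/(d-r)\le3\eta$. This proves (3) with error $12\eta$. ∎

## III. From average to worst-case error

Condition (1) concerns every input and every target. A decoder with small average error meets such a requirement on a slightly smaller space, without any increase in program size.

**Theorem 5 (Expurgation).** *There is a universal $c>0$ with the following property. Suppose that $V$ has an $m$-qubit programmed decoder with average error $\epsilon\in(0,1]$ at rank $r\le d/2$. Then its restriction to some subspace $S'$ of dimension*

$$s=\Bigl\lfloor\frac{c\,\epsilon^2d}{\ln(\epsilon^{-1}\log2d)}\Bigr\rfloor\tag{14}$$

*has an $m$-qubit programmed decoder with worst-case error $4\sqrt\epsilon$ at rank $r$.*

A direct union bound over targets would lose a factor of $r$ in (14). The following lemma avoids that loss. It follows Milman's proof of Dvoretzky's theorem (see [23]), but reveals the eigenvectors of an operator in groups of doubling size.

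**Lemma 6.** *Let $d\ge2$ and $0<\epsilon\le1$. Let $f$ be a real function on the Hermitian operators on $\mathbb C^d$ that is 1-Lipschitz in the trace norm, and let $\bar f(\Delta)$ be its Haar average over the unitary conjugates of $\Delta$. There is a subspace $S'$ of dimension (14), with $s\le d/2$, such that $f(\Delta)\ge\bar f(\Delta)-\epsilon$ for all $\Delta$ supported on $S'$ with $\|\Delta\|_1\le2$.*

*Proof.* We may assume $s\ge1$. Let $G$ be a $d\times s$ matrix of independent centered complex Gaussians of variance $1/d$. Its polar isometry $\tilde G$ is Haar distributed. We use two standard facts [23]:

- $\mathbb E\|G-\tilde G\|\le C\sqrt{s/d}$ for a universal constant $C$.
- A $\Lambda$-Lipschitz function of such Gaussians falls more than $u$ below its mean with probability at most $\exp(-du^2/\Lambda^2)$.

Write a Hermitian operator on $\mathbb C^s$ as $\Delta=\sum_ix_i|y_i\rangle\langle y_i|$, with orthonormal $y_i$, $|x_1|\ge|x_2|\ge\cdots$ and $\|x\|_1\le2$. For $g\in\mathbb C^d$ put $[g]=|g\rangle\langle g|/\max\{1,\|g\|^2\}$, and define

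$$h(x;g_1,\dots,g_s)=f\Bigl(\sum_ix_i[g_i]\Bigr).$$

Radial projection onto the unit ball is a contraction, so

$$|h(x;g)-h(x';g')|\le\|x-x'\|_1+2\sum_i|x_i|\,\|g_i-g_i'\| .\tag{15}$$

In particular,

$$\bigl|h(x;Gy_1,\dots,Gy_s)-f(\tilde G\Delta\tilde G^\dagger)\bigr|\le4\|G-\tilde G\| .\tag{16}$$

Let $L=\lfloor\log s\rfloor+1$ and $n_l=\min\{2^l-1,s\}$. For $0\le l\le L$, let $h_l$ be $h$ averaged over independent Gaussian vectors $g_i$ with $i>n_l$. Each $h_l$ satisfies (15). We evaluate these functions at $g_i=Gy_i$, which are independent Gaussian vectors for any fixed orthonormal $y_i$.

For $l\ge1$, put $a_l=\sum_{2^{l-2}<i\le2^{l-1}}|x_i|$. Then $\sum_la_l\le2$, and the ordering gives $|x_{2^{l-1}}|\le2^{2-l}a_l$. As a function of the $g_i$ with $n_{l-1}<i\le n_l$, the function $h_l$ has mean $h_{l-1}$. Its Lipschitz constant is at most

$$2\cdot2^{(l-1)/2}|x_{2^{l-1}}|\le6a_l2^{-l/2}.$$

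Set $\theta=\epsilon/(132\log2d)$ and $\zeta=\sqrt{s\ln(3/\theta)/d}$. For fixed $x,y_1,\dots,y_{n_l}$, concentration gives

$$\Pr\{h_l-h_{l-1}<-12a_l\zeta\}\le(3/\theta)^{-4s2^l}.\tag{17}$$

These parameters lie in the unit ball of the norm $\max\{\|x\|_1/2,\max_i\|y_i\|\}$, in real dimension at most $2s2^l$. They therefore have a $\theta$-net of at most $(3/\theta)^{2s2^l}$ admissible points. The probability that the event in (17) occurs at any level and any net point is less than $1/2$.

By Markov's inequality, we can fix $G$ for which none of these events occurs and $\|G-\tilde G\|\le2C\sqrt{s/d}$. For small $c$ we have $\|G\|\le2$ and $\zeta\le1$. Passing to a net point then changes $h_l-h_{l-1}$ by at most $20\theta$, and $a_l$ by at most $2\theta$. Summing over $l$ gives, for every $\Delta$,

$$h_L-h_0\ge-24\zeta-44L\theta .$$

By (16), $h_L$ is within $8C\sqrt{s/d}$ of $f(\tilde G\Delta\tilde G^\dagger)$. Averaging (16) shows that $h_0$ is within $4C\sqrt{s/d}$ of $\bar f(\tilde G\Delta\tilde G^\dagger)$. For small enough $c$, each of $24\zeta$, $44L\theta$ and $12C\sqrt{s/d}$ is at most $\epsilon/3$. Take $S'$ to be the range of $\tilde G$. ∎

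*Proof of Theorem 5.* Apply Lemma 6 to

$$f(\Delta)=\max_\tau\operatorname{tr}D\,(V\Delta V^\dagger\otimes\tau),$$

where $\tau$ ranges over states on $M$.

Fix a nonzero projector $P$ of rank at most $r$ on $S'$. Let $\rho$ be a state on its range, and let $\omega$ be a subnormalized state on the orthogonal complement of that range in $S'$. Extend $P$ to rank $r$ using directions orthogonal to $S'$. In each unitary rotation we may use the program for the rotated extension, so (3) gives $\bar f(\rho-\omega)\ge1-\epsilon$. Hence $f(\rho-\omega)\ge1-2\epsilon$.

By the minimax theorem, one state $\tau_P$ attains at least $1-2\epsilon$ for all such $\rho$ and $\omega$. With this program, the two diagonal blocks of $X_P-P$ on $S'$ have norm at most $2\epsilon$. Since $0\le X_P\le\mathbb 1$, the off-diagonal block has norm at most $\sqrt{2\epsilon}$. The total is at most $4\sqrt\epsilon$. ∎

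## IV. Capacity with bounded programs

We now allow many uses of a channel, and let both the rank and the program grow with the block length.

**Definition 7.** Let $0\le\alpha<1$ and $\kappa\ge0$. A rate $Q$ is *$(\alpha,\kappa)$-achievable* over $\mathcal N$ if, for every $\epsilon>0$ and all large $n$, there is a code for $\mathcal N^{\otimes n}$ with $d\ge2^{nQ}$ that has a programmed decoder with $m\le2^{n(\kappa+\epsilon)}$ and worst-case error $\epsilon$ at rank $\lfloor d^\alpha\rfloor$. The supremum of these rates is $Q_\alpha(\mathcal N,\kappa)$.

Quantum identification is the case $\alpha=0$, and $\kappa=0$ allows programs of subexponential length.

**Theorem 8 (Capacity).** *For every channel $\mathcal N$, every $0\le\alpha<1$ and every $\kappa\ge0$,*

$$Q_\alpha(\mathcal N,\kappa)=\sup_n\frac1nQ^{(1)}_\alpha(\mathcal N^{\otimes n},n\kappa),$$

*where*

$$Q_\alpha^{(1)}(\mathcal N,\kappa)=\sup_{\varphi:\,I_c>0}\min\Bigl\{\frac I{1+\alpha},\ \frac{I_c}\alpha,\ \frac{I+\kappa}{2+2\alpha},\ \frac{I_c+\kappa}{1+2\alpha},\ \frac\kappa{2\alpha}\Bigr\}.\tag{18}$$

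*Here $\varphi$ is a pure state of the channel input and a reference $A$, and $I=I(A:B)$ and $I_c=I(A\rangle B)$ are evaluated on $(\mathrm{id}\otimes\mathcal N)\varphi$. Terms with zero denominator are omitted, and an empty supremum is zero.*

**Remark.** The first two terms give the $\alpha$-bit capacity formula of [4]. The last three are due to the program. At $\alpha=0$, the minimum becomes

$$\min\{I,\ (I+\kappa)/2,\ I_c+\kappa\}.$$

Since $I\ge2I_c$, the formula for the quantum capacity $Q(\mathcal N)$ [24] yields

$$Q_0(\mathcal N,0)=Q(\mathcal N),\qquad Q_0(\mathcal N,\kappa)\le Q(\mathcal N)+\kappa .$$

Once $\kappa$ reaches the identification capacity $Q_{\rm ID}(\mathcal N)$ of [1], we recover $Q_0(\mathcal N,\kappa)=Q_{\rm ID}(\mathcal N)$.

For degradable channels, $I$ and $I_c$ are subadditive and concave in the input density operator [25], so the supremum over $n$ is attained at $n=1$. For instance, the qubit erasure channel with erasure probability $p<1/2$ has

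$$Q_0=\min\{1-2p+\kappa,\ \ 1-p+\kappa/2,\ \ 2-2p\}.$$

The three slopes come from the example in Section II. Up to rate $I_c$, qubits can be transmitted intact and cause no leakage. The next qubits are effectively measured, and each adds one bit to $\log K$. The last ones are discarded by the encoder, and each adds two bits.

The proof uses the following form of decoupling.

**Theorem 9 (One-shot decoupling [26], [27]).** *Let $|\Theta\rangle\in XBE$ be a unit vector, and let $|\tilde\Theta\rangle$ satisfy $\|\Theta-\tilde\Theta\|_1\le\xi$. If $\Pi$ is a Haar-random projector of rank $b$ on $X$, then*

$$\mathbb E\Bigl\|\frac{|X|}b\Pi\Theta^{XE}\Pi-\frac\Pi b\otimes\Theta^E\Bigr\|_1\le2\xi+\sqrt{b\,\operatorname{rank}\tilde\Theta^E\,\operatorname{tr}(\tilde\Theta^B)^2}.$$

We also need typicality. Let $\rho^{XBE}$ be pure, let $\xi,\delta>0$, and take $n$ large. Then $\Theta=\rho^{\otimes n}$ has an approximation $\tilde\Theta$ as above with

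$$\operatorname{rank}\tilde\Theta^{E^n}\le2^{n(H(E)+\delta)},\qquad\operatorname{tr}(\tilde\Theta^{B^n})^2\le2^{-n(H(B)-\delta)} .\tag{19}$$

By [1, Thm. 15], the same holds when $\Theta$ is the normalized projection of $\rho^{\otimes n}$ onto a suitable type subspace of $X^n$. That subspace has dimension at least $2^{n(H(X)-\delta)}$, and the marginal of $\Theta$ on it is maximally mixed.

*Proof (Direct part of Theorem 8).* By blocking, it suffices to consider an input $\varphi$ to a single channel use, with $I_c>0$. Let $Q>0$ be smaller than the minimum in (18). For sufficiently small $0<\delta<I_c$, the number

$$\mu=\max\{0,\ Q-I_c+\delta,\ 2Q-I+2\delta\}$$

satisfies

$$\mu<(1-\alpha)Q,\qquad\mu+2\alpha Q\le\kappa .\tag{20}$$

Define nonnegative numbers $\beta,u,v$ by

$$\beta=\min\{Q,I_c-\delta\},\qquad\beta+u=\min\{Q,H(A)-\delta\},\qquad\beta+u+v=Q .$$

Because $I_c\le H(A)$ and $I=H(A)+I_c$, we have $u+2v=\mu$. Put $b=\lceil2^{n\beta}\rceil$ and $j=\lceil2^{nu}\rceil$.

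Let $\rho^{ABE}$ be the output of the Stinespring isometry of $\mathcal N$ on $\varphi$. Take its type-projected power $\Theta$, with typicality parameter $\delta/3$. This is the Choi vector of $\mathcal N^{\otimes n}$ restricted to a subspace, whose dimension is at least $jb$ for large $n$.

Choose $j$ mutually orthogonal $b$-dimensional subspaces of it, by applying one Haar-random unitary to a fixed such family. Let $\Psi_1,\dots,\Psi_j$ be their Choi vectors, and fix $0<\eta\le1/12$. By Theorem 9 and (19), for large $n$ some choice satisfies

$$\frac1j\sum_{i=1}^j\bigl\|\Psi_i^{R_iE^n}-\pi^{R_i}\otimes\Theta^{E^n}\bigr\|_1\le\eta .$$

Let $S$ be the direct sum of these subspaces, tensored with a system $F$ of dimension $\lceil2^{nv}\rceil$ that the encoder discards. Using Lemma 11 in the Appendix,

$$2^{nQ}\le d\le8\cdot2^{nQ},\qquad K_\eta\le K:=j|F|^2\le8\cdot2^{n\mu}.$$

For $r=\lfloor d^\alpha\rfloor$, (20) gives $rK/d\to0$ and $r^2K=O(2^{n\kappa})$. Theorem 3(b) provides a decoder with $m=O(n2^{n\kappa})$ and average error $12\eta$. Theorem 5 turns this into worst-case error $4\sqrt{12\eta}$ at rate $Q-o(1)$. Since $\eta$ is arbitrary, every rate below $Q$ is achievable. ∎

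*Proof (Converse for Theorem 8).* Let $Q>0$ be achievable. Fix $\epsilon>0$ with $\eta=26\epsilon\le1/4$, and take codes with worst-case error $\epsilon/2$. By restricting to a subspace, we may assume that $d=\lceil2^{nQ}\rceil$. The environment of the code is $\hat E=E^nF$, where $F$ is the environment of the encoder.

For large $n$, Theorem 3(a) applies with $r=\lfloor d^\alpha\rfloor$ and gives

$$K_\eta\le\min\{d/r,\ 8m/(\epsilon^2r^2)\}.$$

Normalizing the vector in Definition 2 produces a state within trace distance $\sqrt\eta$ of $\Psi$, whose marginal on $R\hat E$ is at most $4K_\eta\,\pi\otimes\sigma$. That state has $H(R|\hat E)\ge\log(d/4K_\eta)$. At trace distance $\sqrt\eta$, this conditional entropy changes by at most $2\sqrt\eta\log d+2$ [28]. Hence

$$I(R:\hat E)_\Psi\le\log K_\eta+2\sqrt\eta\log d+4 .$$

Put $\Lambda=\min\{(1-\alpha)Q,\ \kappa-2\alpha Q\}$. For any $\xi>0$, taking $\epsilon$ small and $n$ large now gives $I(R:\hat E)\le n(\Lambda+\xi)$. In particular, $\Lambda\ge0$. As $\Psi$ is pure,

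$$I(R\rangle B^n)\ge n(Q-\Lambda-\xi),\qquad I(R:B^n)\ge n(2Q-\Lambda-\xi).$$

The reference $R$ need not purify the channel input, because of $F$. Lemma 12 in the Appendix removes this obstacle. It provides pure inputs to $N$ channel uses, for arbitrarily large $N$, with

$$I_c\ge N(Q-\Lambda-2\xi),\qquad I\ge N(2Q-\Lambda-2\xi).$$

Our codes satisfy (1), so $Q_{\rm ID}(\mathcal N)>0$. By [1, Thm. 11], this implies $Q(\mathcal N)>0$. Thus some pure input to a fixed number $\ell_0$ of channel uses has $I\ge I_c\ge1$. As in [1], append $\lceil2\xi N\rceil+1$ copies of it. The result is a pure input to $N'\le N(1+2\xi\ell_0)+2\ell_0$ uses with

$$I_c>N(Q-\Lambda)\ge0,\qquad I\ge N(2Q-\Lambda).$$

By the definition of $\Lambda$ and the inequality $\Lambda\ge0$, every term of (18), with $N'\kappa$ in place of $\kappa$, is at least $NQ$. Divide by $N'$, let $N\to\infty$, and then let $\xi\to0$. ∎

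## V. Conclusion and open questions

A quantum identification code hides each pure input from the environment, but may still leak a great deal about a reference. Theorem 3 gives that leakage an operational meaning: it determines how much the receiver must be told about the question he is answering. Up to constants and smoothing, copies of the target, or of its purification, form the shortest program for a given small average error.

Several questions remain. Our lower bound requires average error below $1/26$, so it gives no strong converse, and the two parts of Theorem 3 do not match in their dependence on the error. We do not know whether the iterated logarithm in (14) can be removed. We have also bounded only the size of the program, and not the complexity of the fixed measurement that reads it. Finally, the proofs rely on unitary invariance of the class of targets. It would be interesting to know what replaces $K$ for classes such as product states or stabilizer states.

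## Appendix

The first lemma is the description of the leakage used in Section II.

**Lemma 10.** *$K_\eta\le K$ if and only if there are $U$ and $|\sigma\rangle$ satisfying (7).*

*Proof.* Vectors $|\Psi'\rangle=V'|\Phi\rangle$ correspond to linear maps $V'$, and $\||\Psi\rangle-|\Psi'\rangle\|^2=\|V-V'\|_2^2/d$. If $|\Psi'\rangle=U|\Phi\rangle|\sigma\rangle$ and $U^\dagger U\le K\mathbb 1$, then $\Psi'^{RE}\le K\pi\otimes\sigma^E$.

Conversely, assume this inequality and let $|\sigma\rangle$ purify $\sigma^E$. Regard $|\Psi'\rangle$ and $|\Phi\rangle|\sigma\rangle$ as matrices $Y$ and $Y_0$ with rows indexed by $RE$. Then $YY^\dagger\le KY_0Y_0^\dagger$, so $Y=Y_0C$ for some $C$ with $\|C\|^2\le K$. Take $U=C^{T}$. ∎

The next lemma bounds the leakage of the codes built in Section IV.

**Lemma 11.** *Let $S$ be the orthogonal sum of $j$ subspaces $S_i$ of equal dimension, with Choi vectors $\Psi_i$. If $j^{-1}\sum_i\|\Psi_i^{R_iE}-\pi\otimes\sigma^E\|_1\le\eta$ for some state $\sigma^E$, then $K_\eta\le j$. Adjoining an input factor $F$ that is sent to the environment multiplies this bound by $|F|^2$.*

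*Proof.* Purify $\sigma^E$. Uhlmann's theorem and the Fuchs–van de Graaf inequality give contractions $U_i:S_i\otimes E'\to B$ with

$$\bigl\||\Psi_i\rangle-U_i|\Phi_i\rangle|\sigma\rangle\bigr\|^2\le\|\Psi_i^{R_iE}-\pi\otimes\sigma^E\|_1 .$$

The operator $U$ that equals $U_i$ on $S_i\otimes E'$ has $UU^\dagger=\sum_iU_iU_i^\dagger\le j\mathbb 1$ and satisfies (7).

The last assertion holds because a maximally entangled state of $F$ and its reference is at most $|F|^2\pi\otimes\pi$. ∎

The final lemma shows that mixed channel inputs do not improve the regularized formula.

**Lemma 12.** *Let $\Psi^{RB}$ be the output of a channel $\mathcal M$ on a possibly mixed state of $R$ and the input. There are pure inputs to $\mathcal M^{\otimes\ell}$ with*

$$I(A:B^\ell)\ge\ell I(R:B)_\Psi-o(\ell),\qquad I(A\rangle B^\ell)\ge\ell I(R\rangle B)_\Psi-o(\ell).$$

*Proof.* Purify the input by a system $F$ and dilate the channel, obtaining a pure state $\Psi^{RFBE}$.

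If $H(E)\le H(RB)$, take tensor powers with $A=(RF)^\ell$. Then $I(RF:B)\ge I(R:B)$ and $I(RF\rangle B)=H(B)-H(E)\ge I(R\rangle B)$.

If $H(E)>H(RB)$, apply Theorem 9 and (19) to $\Psi^{\otimes\ell}$ with $X=F^\ell$ and $b=1$. Let $(RB)^\ell$ play the role of the environment, and $E^\ell$ that of the receiver. The error tends to zero.

Hence projecting $F^\ell$ onto a suitable vector and normalizing changes the state of $(RB)^\ell$ by $o(1)$ in trace norm. This projection commutes with the channel and leaves a pure input with reference $A=R^\ell$. By the Fannes inequality, the entropies of $R^\ell$, $B^\ell$ and $(RB)^\ell$ change by $o(\ell)$. ∎
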